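\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Learning to Be Fair for All Welfare Functions at Once:\\
A Tight $1-1/e$ Guarantee for Transition-Independent Agents Sharing Submodular Rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fair multi-agent reinforcement learning usually starts by choosing one social welfare function. We show that this choice can be avoided, at no cost in the worst-case approximation factor, in the following setting: the agents have independent dynamics and compete for a monotone submodular reward, which can be assigned by priority and divided freely among an agent's users. We prove that a single policy, in which the agents randomize independently, Lorenz-dominates $1-1/e$ times every feasible utility vector. It is therefore a $(1-1/e)$-approximation for all fair welfare functions simultaneously. Self-interested no-regret learners that exchange only reward totals and priorities attain the same guarantee on average over their run, up to an additive $\varepsilon$. For tabular local dynamics and time-additive rewards, the benchmark includes all centralized controllers, and the number of episodes is polynomial in the local problem size and $1/\varepsilon$ and polylogarithmic in the number of agents and users. The factor is optimal even for one fixed welfare function. In the worst case, decentralized execution cannot beat it with a known model, and a centralized learner needs exponentially many episodes to beat it. If the only coordination is that poorer agents go first, the simultaneous guarantee holds with factor $1/2$.
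\end{abstract}

\section{Introduction}

Robots that collect items, transmitters that share channels, and vehicles that serve requests all compete for resources on behalf of different users. Their access to these resources is seldom equal, so maximizing the total reward may leave some users with nothing.

\citet{zimmer} address this problem in decentralized multi-agent reinforcement learning (MARL) by maximizing a social welfare function (SWF) that is impartial, efficient, and equitable. In their architecture, SOTO, each agent learns a self-oriented policy and uses the scores of its neighbors to decide when to follow it. Two basic questions remain.

First, can decentralized learners come provably close to the \emph{global} fair optimum, at a cost that scales to many agents? The analysis of SOTO assumes that returns are at least locally concave in the policy parameters, and its error grows with the interaction between agents. Second, which SWF should be optimized? That work leaves the choice to the designer and observes that different choices lead to different trade-offs.

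We answer both questions for agents that move independently and interact by competing for a submodular reward. For the total reward alone, $1-1/e$ is the best factor that can be guaranteed. We show that one learning process, which is never told the SWF, reaches this factor for every fair SWF at the same time.

The main idea is as follows. Give each agent $i$ a weight $\omega_i$, let it draw a random priority proportional to that weight, and let it act selfishly given its draw. For a suitable distribution of priorities, the agents' rewards satisfy, up to small errors,
\begin{equation}\label{eq:idea}
\sum_i\omega_i\,\E[r_i]\ \ge\ \Big(1-\frac1e\Big)\int_0^\infty \mathrm{OPT}\big(\{i:\omega_i>x\}\big)\,dx ,
\end{equation}
where $\mathrm{OPT}(S)$ is the most that group $S$ could collect if the system served it alone. An ordinary approximation of the weighted reward would put one maximum outside the integral. In \eqref{eq:idea}, each of the nested groups is compared with its own optimum, although these optima may be incompatible. This lets us protect the $k$ poorest users for all $k$ at once.

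\paragraph{Contributions}
We formulate simultaneous optimization of all fair SWFs (Section~\ref{sec:form}) and give a method built from single-agent learners (Section~\ref{sec:method}). For the setting above, we prove its $1-1/e$ guarantee, the existence of an independent policy with the same factor and no additive error, two matching lower bounds, and a $1/2$ guarantee for the poorest-first rule (Section~\ref{sec:analysis}). The paper is theoretical and reports no experiments.

\section{Related Work}

Fair reinforcement learning has mostly been studied for one given objective, with a single controller \citep{siddique,mandal} or with several agents \citep{jiang,zimmer,xu}. We adopt the fairness axioms of \citet{zimmer}, their distinction between users and agents, and their idea of combining self-oriented policies with shared scores.

A solution that is optimal for all fair SWFs exists when the feasible utilities form a polymatroid \citep{fujishige,dutta}, and in fair division with matroid-rank valuations \citep{babaioff}. Once agents choose where to go, the feasible set need not be a polymatroid and such a solution need not exist (Appendix~\ref{app:examples}). The approximate notion we use is the approximate majorization of \citet{goel}, whose guarantees for general convex sets lose a factor logarithmic in the range of the utilities. \citet{barman} obtain a constant factor for a range of generalized means when agents have identical subadditive valuations. \citet{gupta} study portfolios of solutions and simultaneous approximations for cost minimization. We know of no earlier simultaneous $1-1/e$ guarantee in our model, even for one step and a known reward.

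For the total reward, selfish behavior yields a factor $1/2$ \citep{vetta}. The optimal factor for static problems is $1-1/e$ \citep{calinescu,mirrokni}, which is also the adaptivity gap of stochastic submodular maximization \citep{asadpour}. In submodular MARL with independent transitions, \citet{chen} obtain $1/2$ using a value oracle, and \citet{zolfi} extend the greedy approach to trajectory rewards. Compared with \citet{chen}, we improve the factor, need only the collected rewards, and cover all fair SWFs. Our dependence on $\varepsilon$ is worse.

Our method combines two earlier ideas. Giving each agent a random color, with one learner per color, comes from the TabularGreedy algorithm of \citet{golovin}, which attains $1-1/e$ for one submodular objective. Multiplying a weight by a random exponential discount comes from vertex-weighted online matching \citep{aggarwal}, and our accounting resembles its primal-dual analysis \citep{devanur}. The outer loop is a standard regret-based form of approachability \citep{blackwell}. What we add is inequality~\eqref{eq:idea}, a version of it that can be computed from observed rewards, and the resulting simultaneous guarantee.

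\section{Formalization}\label{sec:form}

\paragraph{Notations}
We write $[n]=\{1,\dots,n\}$, and $\one$ for the all-ones vector or an indicator. For a set function $f$, let $f(\tau\mid R)=f(R\cup\{\tau\})-f(R)$. The function is monotone and submodular if $f(\tau\mid R)\ge f(\tau\mid R')\ge0$ whenever $R\subseteq R'$.

\subsection{Multi-Agent Reinforcement Learning with Contested Rewards}

There are $N$ agents and $D\ge2$ users. Agent $i$ serves a nonempty set $I_i$ of users, and these sets partition $[D]$. In each episode, nature draws a scenario $\xi$ from a fixed distribution, independently of the past. Agent $i$ runs a local policy $\pi_i\in\Pi_i$ and produces a trajectory $\tau_i$. Here $\Pi_i$ is the set of mixtures of finitely many deterministic policies, which may observe $\xi$ only partially. Scenarios and trajectories range over finite sets, and a trajectory carries the name of its agent.

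\begin{assumption}\label{as:model}
\emph{(i)} Given $\xi$ and the policies, the trajectories are independent, and the law of $\tau_i$ depends only on $(\xi,\pi_i)$.

\emph{(ii)} A set $R$ of trajectories has value $f_\xi(R)$, where $f_\xi$ is monotone and submodular, $f_\xi(\emptyset)=0$, and $f_\xi(\{\tau\})\le1$.

\emph{(iii)} Each agent announces a number $\kappa_i$, its \emph{key}, before the episode. Agents are ordered by decreasing key, with a fixed rule for ties. Agent $i$ receives and observes
\[
r_i=f_\xi(\tau_i\mid P_i)\in[0,1],
\]
where $P_i$ is the set of trajectories of the agents ahead of it. It may divide $r_i$ freely among its users.
\end{assumption}

The basic example is \emph{coverage}. Each trajectory reaches some resources, $f_\xi(R)$ is the total value reached, and a contested resource goes to the claimant with the highest key. Agents may differ arbitrarily in what they can reach. The assumption excludes agents that change each other's dynamics. It also excludes agents whose abilities grow with their rewards, as in the Matthew Effect domain of \citet{jiang}.

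In the \emph{tabular case}, $\xi$ is constant and each agent controls its own Markov decision process (MDP), with state set $\mathcal S$, action set $\mathcal A$, horizon $H$, and unknown transitions. The set $\Pi_i$ contains all history-dependent policies of this MDP. The value is $f(R)=\frac1H\sum_hf_h(R_h)$, where $R_h$ is the set of (agent, state, action) triples that $R$ visits at step $h$ and each unknown $f_h$ satisfies (ii). After an episode, an agent observes its reward at each step.

\subsection{Fairness Formulation}

We call $\phi:\mathbb R_+^D\to[-\infty,\infty)$ a \emph{fair SWF} if it is symmetric, nondecreasing, Schur-concave, and strictly increasing on constant vectors. This includes the generalized Gini functions $G_{\bm w}$ and the $\alpha$-fair functions used by \citet{zimmer}, as well as the minimum and the sum.

Let $\ell_k(\bm u)$ be the mean of the $k$ smallest components of $\bm u$, so that
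\begin{equation}\label{eq:lorenz}
\ell_k(\bm u)=\min_{\bm\lambda\in\Lambda_k}\ip{\bm\lambda}{\bm u},\qquad
\Lambda_k=\Big\{\bm\lambda\in[0,1/k]^D:\ \sum_d\lambda_d=1\Big\}.
\end{equation}
The vector $\bm u$ \emph{Lorenz-dominates} $\bm u'$ if $\ell_k(\bm u)\ge\ell_k(\bm u')$ for every $k$. In that case $\phi(\bm u)\ge\phi(\bm u')$ for every fair SWF \citep[3.A.8]{marshall}.

\subsection{Problem Statement}

For $\bm y\in\mathbb R_+^D$ and $S\subseteq[N]$, write $y(S)=\sum_{i\in S}\sum_{d\in I_i}y_d$. We call $\bm y$ \emph{feasible} if there are random trajectories $o_1,\dots,o_N$, jointly distributed with $\xi$, such that:
\begin{itemize}
\item[(F1)] for each $i$, the pair $(\xi,o_i)$ has the law produced by some policy $\pi_i^{\bm y}\in\Pi_i$;
\item[(F2)] $y(S)\le\E f_\xi(\{o_i:i\in S\})$ for every $S\subseteq[N]$.
\end{itemize}
The $o_i$ may be arbitrarily correlated, so (F1) covers all decentralized policies with shared randomness. In the tabular case it also covers every centralized history-dependent controller, since an agent can reproduce its own marginal by privately simulating the other agents. Condition (F2) allows every division in which no group receives more than the value of its own trajectories. This includes all priority rules. It also implies $y(S)\le|S|$.

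The feasible set $\mathcal Y$ is a polytope. Let $\ell_k^*=\max_{\bm y\in\mathcal Y}\ell_k(\bm y)\le1$, and fix a maximizer $\bm y^k$ for each $k$. We say that $\bm u$ is \emph{$(\rho,\varepsilon)$-universally fair} if
\[
\ell_k(\bm u)\ge\rho\,\ell_k^*-\varepsilon\qquad\text{for all }k\in[D].
\]
Equivalently, $\bm u+\varepsilon\one$ Lorenz-dominates $\rho\bm y$ for every $\bm y\in\mathcal Y$. Hence
\begin{equation}\label{eq:swf}
\phi(\bm u+\varepsilon\one)\ge\phi(\rho\bm y)\qquad\text{for every fair SWF }\phi\text{ and every }\bm y\in\mathcal Y.
\end{equation}
For example, $G_{\bm w}(\bm u)\ge\rho\max_{\mathcal Y}G_{\bm w}-\varepsilon$ for all Gini weights that sum to one. Our goal is the largest possible $\rho$.

\section{Solution Method}\label{sec:method}

The method has three integer parameters: the number $C$ of colors, the number $T$ of epochs, and the number $n$ of episodes per epoch.

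\subsection{Randomized Priorities}\label{sec:keys}

Define
\begin{equation}\label{eq:psi}
\rho_C=1-(1+1/C)^{-C},\qquad \psi_j=\frac{1-(1+1/C)^{j-1-C}}{\rho_C}\quad(j\in[C+1]).
\end{equation}
Then $1=\psi_1>\dots>\psi_{C+1}=0$. Also $\rho_1=1/2$, and $\rho_C\ge1-1/e-1/(eC)$ because $(1+1/C)^{C+1}\ge e$.

Agent $i$ has a weight $\omega_i>0$ and $C$ policies $\pi_{i1},\dots,\pi_{iC}$. In each episode it privately draws a uniform color $z_i\in[C]$, announces the key $\kappa_i=\omega_i\psi_{z_i}$, and runs $\pi_{iz_i}$. It divides its reward equally among its users.

\subsection{Self-Oriented Learners}

Each policy $\pi_{ij}$ is maintained by a separate learner, which is called when $z_i=j$ and maximizes $r_i$ only. For an episode $\nu$, let $V_i^\nu(\pi)$ be the expected reward that agent $i$ would get with policy $\pi$, given the past, the current order, and the current policies of the other agents.

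\begin{assumption}\label{as:regret}
For any $\delta\in(0,1)$, each learner can be tuned so that, whatever the other agents do, over $n$ episodes and with probability at least $1-\delta$,
\[
\sum_{\nu:\,z_i^\nu=j}r_i^\nu\ \ge\ \max_{\pi\in\Pi_i}\sum_{\nu:\,z_i^\nu=j}V_i^\nu(\pi)-\Reg(n,\delta).
\]
\end{assumption}

This is a single-agent requirement. In the tabular case, known algorithms satisfy it with $\Reg(n,\delta)=\sqrt n\,\mathrm{poly}(|\mathcal S|,|\mathcal A|,H,\log(n/\delta))$ (Appendix~\ref{app:as}).

\subsection{Training Schedule}

For a threshold $x\ge0$, let $S_x=\{i:\omega_i>x\}$. For $i\in S_x$, let $j(i,x)=\max\{j:\omega_i\psi_j>x\}$ be the color of its lowest key above $x$. For a table $M=(M_{ij})_{i\in[N],j\in[C]}$, put
\begin{equation}\label{eq:B}
F_M(x)=\sum_{(i,j):\,\omega_i\psi_j>x}M_{ij},\qquad
\Gamma_M(x)=C\sum_{i\in S_x}M_{i,j(i,x)},\qquad B_M=F_M+\Gamma_M.
\end{equation}
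When $M$ records the rewards collected with each color, $B_M(x)$ will be an approximate upper bound on what the group $S_x$ could obtain.

\paragraph{Algorithm 1}
Set $\eta=\sqrt{\ln D/T}$. Initialize the user scores $\bm X=\bm0$ and the cumulative slacks $\bm Z=\bm0$ in $\mathbb R^D$. In each epoch $t\in[T]$, do the following.
\begin{enumerate}
\item For each $k\in[D]$, set $\lambda^k_d=\min\{1/k,\ c_ke^{-\eta X_d}\}$, with $c_k>0$ chosen so that $\bm\lambda^k\in\Lambda_k$. Let $\bm p$ be the probability vector with $p_k\propto e^{-\eta Z_k}$.
\item The users of one agent have equal scores. Number the agents by nondecreasing score for this epoch, and let $\omega_i^k$ be the value of $\bm\lambda^k$ on $I_i$. Set $\omega_i=\sum_kp_k\omega_i^k$ and $\omega^k_{N+1}=\omega_{N+1}=0$.
\item Restart the learners and play $n$ episodes as in Section~\ref{sec:keys}. Record
\[
\hat r_{ij}=\frac1n\sum_\nu r_i^\nu\one\{z_i^\nu=j\},\qquad u_d^t=\frac1{|I_i|}\sum_j\hat r_{ij}\quad(d\in I_i).
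\]
\item With the convention $\inf\emptyset=\infty$, compute for $m\in[N]$ and $k\in[D]$
\[
\beta_m=\min\Big\{m,\ \inf_{\omega_{m+1}\le x<\omega_m}B_{\hat r}(x)\Big\},\qquad
v_k=\sum_m(\omega^k_m-\omega^k_{m+1})\beta_m,\qquad
g_k=\ip{\bm\lambda^k}{\bm u^t}-\rho_Cv_k.
\]
\item Add $\bm u^t$ to $\bm X$ and $\bm g$ to $\bm Z$.
\end{enumerate}

The vector $\bm\lambda^k$ is a smoothed uniform distribution on the $k$ poorest users, and $v_k$ stands in for the unknown $\ell_k^*$. The distribution $\bm p$ moves toward those $k$ whose targets are being missed. We evaluate $\bar{\bm u}=\frac1T\sum_t\bm u^t$, the average reward per episode that the users actually receive, exploration included.

\subsection{Communication}

Each agent publishes the $C$ numbers $\hat r_{ij}$ once per epoch. From them, every agent can carry out steps 1, 2, 4, and 5 with $\mathrm{poly}(D,C)$ arithmetic operations. No states, actions, policies, or gradients are exchanged. Within an episode of a coverage problem, agents only compare keys when they claim the same resource. This corresponds to the centralized-learning, decentralized-execution scenario of \citet{zimmer}.

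We also consider a fully decentralized variant, \emph{poorest-first}. It has one learner per agent, restarted at each epoch. Throughout an epoch, the agents are ordered by increasing score at its start, with a fixed rule for ties. Nothing is broadcast.

\section{Theoretical Analysis}\label{sec:analysis}

Our main result is the following. The proofs are in Appendices~\ref{app:upper} and~\ref{app:lower}.

\begin{theorem}\label{thm:main}
Suppose Assumptions~\ref{as:model} and~\ref{as:regret} hold. For $\delta\in(0,1)$, tune the learners to $\delta'=\delta/(NCT(D+2))$ and let
\[
\sigma=\frac{\Reg(n,\delta')+\sqrt{2n\ln(1/\delta')}}{n}.
\]
With probability at least $1-\delta$, Algorithm 1 satisfies
\[
\ell_k(\bar{\bm u})\ \ge\ \rho_C\,\ell_k^*-2C\sigma-4\sqrt{\frac{\ln D}{T}}\qquad\text{for all }k\in[D].
\]
\end{theorem}

\begin{corollary}\label{cor:tab}
In the tabular case, for $\varepsilon\in(0,1)$, Algorithm 1 makes $\bar{\bm u}$ $(1-1/e,\varepsilon)$-universally fair with probability at least $1-\delta$ in
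\[
\varepsilon^{-6}\,\mathrm{poly}\Big(|\mathcal S|,|\mathcal A|,H,\log\frac{D}{\varepsilon\delta}\Big)
\]
episodes. Each agent publishes $O(\varepsilon^{-3}\log D)$ reward totals during the whole run.
\end{corollary}

Averaging over epochs correlates the agents. The next theorem shows that this correlation and the additive error are both unnecessary for existence. An \emph{independent policy} is one in which each agent draws a pair (key, local policy) from its own fixed distribution, independently of the others.

\begin{theorem}\label{thm:indep}
Under Assumption~\ref{as:model}, some independent policy has an expected utility vector that is $(1-1/e,0)$-universally fair.
\end{theorem}

The factor $1-1/e$ cannot be improved, for two separate reasons.

\begin{theorem}\label{thm:lower}
Fix $\varepsilon\in(0,1/2)$. The following hold for tabular instances with $H=1$ and $D=N$ in which $(1-\varepsilon)\one$ is feasible.
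\begin{enumerate}
\item[(i)] For all large $N$, there is such an instance on which every decentralized policy has expected mean utility at most $1-1/e+\varepsilon$. This holds with a known model, shared randomness, and any division of the reward.
\item[(ii)] For every learner that plays $E$ episodes, even a centralized one, there is such an instance with one state and $\lceil2/\varepsilon\rceil$ actions per agent on which, with probability at least $1-Ee^{-\varepsilon^2N/2}$, the mean utility is at most $1-1/e$ in every episode.
\end{enumerate}
\end{theorem}

Every fair SWF satisfies $\phi(\bm u)\le\phi(\ell_D(\bm u)\one)$. So Theorem~\ref{thm:lower} rules out \eqref{eq:swf} with $\rho>1-1/e$ and vanishing additive error for \emph{each} fair SWF separately. Decentralized execution alone forces the loss, and so does efficient learning alone. Corollary~\ref{cor:tab} shows that the same loss pays for both, and for all fair SWFs together.

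Finally, the simple rule of yielding to poorer agents already has a global guarantee.

\begin{theorem}\label{thm:fd}
Suppose Assumptions~\ref{as:model} and~\ref{as:regret} hold, with $\delta'$ and $\sigma$ as in Theorem~\ref{thm:main} for $C=1$. With probability at least $1-\delta$, the average utility vector of poorest-first is $\big(1/2,\ \sigma+2\sqrt{\ln D/T}\big)$-universally fair.
\end{theorem}

Appendix~\ref{app:examples} shows that $1/2$ is tight for this rule. It also shows that with unrestricted vector rewards, no constant factor holds for all fair SWFs at once, even with one agent.

\section{Conclusion}

When transition-independent agents share a submodular reward by priority, all fair SWFs can be approximated together with the best factor available for any one of them. The agents only need to learn self-oriented behavior, while fairness comes from random priorities that depend on the scores. Three questions remain open: whether $1-1/e$ is attainable without broadcasting reward totals, whether the independent policy of Theorem~\ref{thm:indep} can be found efficiently, and what the optimal dependence on $\varepsilon$ is.

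\appendix

\section{Approximation Analysis}\label{app:upper}

\subsection{Preliminaries}

We use the standard regret bound for entropic regularization \citep[Theorem 2.11]{shalev}.

\begin{lemma}\label{lem:ftrl}
Let $W$ be a nonempty closed convex set of probability vectors in $\mathbb R^D$, let $\bm h^1,\dots,\bm h^T\in[-1,1]^D$, and let $\eta=\sqrt{\ln D/T}$. If $\bm w^t$ minimizes $\eta\ip{\bm w}{\sum_{t'<t}\bm h^{t'}}+\sum_dw_d\ln w_d$ over $W$, then
\[
\sum_t\ip{\bm w^t}{\bm h^t}\le\min_{\bm w\in W}\sum_t\ip{\bm w}{\bm h^t}+2\sqrt{T\ln D}.
\]
\end{lemma}

By the Karush--Kuhn--Tucker conditions, $\bm\lambda^k$ in Algorithm 1 is this minimizer for $W=\Lambda_k$ and $\bm h^t=\bm u^t$. Likewise, $\bm p$ is the minimizer for the full simplex and the slack vectors. Each $\lambda^k_d$ is a positive nonincreasing function of $X_d$. Therefore $\omega_1^k\ge\dots\ge\omega_N^k>0$ for every $k$, and $\omega_1\ge\dots\ge\omega_N>0$. Summation by parts gives, for any $\bm y\in\mathbb R_+^D$,
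\begin{equation}\label{eq:abel}
\ip{\bm\lambda^k}{\bm y}=\sum_m(\omega_m^k-\omega_{m+1}^k)\,y([m]),\qquad
\sum_m(\omega_m^k-\omega_{m+1}^k)\,m=\sum_m\omega^k_m\le1.
\end{equation}

\subsection{The Assumption on the Learners}\label{app:as}

Consider an episodic MDP with unknown transitions and bandit feedback, whose stage rewards in $[0,1]$ are chosen by an adaptive adversary. \citet[Section 4]{lee} give an algorithm whose regret over $n$ episodes, against the best fixed Markov policy, is at most $\sqrt n\,\mathrm{poly}(|\mathcal S|,|\mathcal A|,H,\log(n/\delta))$ with probability $1-\delta$.

In the tabular case, a learner of agent $i$ faces the stage rewards $(s,a)\mapsto f_h((i,s,a)\mid(P_i)_h)\in[0,1]$. Given the past and the colors, these functions are independent of the agent's current trajectory. They are thus valid choices for an adaptive adversary. If the learner is called fewer than $n$ times, we append fictitious episodes with zero rewards.

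To obtain the form in Assumption~\ref{as:regret}, apply the Azuma--Hoeffding inequality to the learner's realized reward and to the value of each of the $|\mathcal A|^{|\mathcal S|H}$ deterministic Markov policies. This adds $O\big(\sqrt{n(|\mathcal S|H\ln|\mathcal A|+\ln(2/\delta))}\big)$ to the bound. These policies suffice, because $\sum_{\nu:z_i^\nu=j}V_i^\nu(\pi)$ is the value of $\pi$ in one MDP with Markov rewards.

Outside the tabular case, one can run Exp3.P \citep{auer} on the $K$ deterministic policies of an agent. The same conversion gives $\Reg(n,\delta)=O(\sqrt{nK\ln(2nK/\delta)})$.

\subsection{Suboptimality Analysis}

First consider one episode, with fixed weights $\omega_i>0$ and policies $\pi_{ij}$. For later use, allow keys $\kappa_i=\zeta_i\omega_i\psi_{z_i}$, where the $\zeta_i\in[1,\theta]$ are independent of each other and of everything else. Algorithm 1 has $\theta=1$. Let $q_{ij}(\pi)$ be the expectation of $r_i\one\{z_i=j\}$ when $\pi_{ij}$ is replaced by $\pi$. Define the tables
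\[
\bar r_{ij}=q_{ij}(\pi_{ij}),\qquad q^{\bm y}_{ij}=q_{ij}(\pi_i^{\bm y}).
\]

\begin{lemma}\label{lem:threshold}
For every $\bm y\in\mathcal Y$ and $x\ge0$, we have $y(S_x)\le F_{\bar r}(x/\theta)+\Gamma_{q^{\bm y}}(x)$.
\end{lemma}

\begin{proof}
Let $R=\{\tau_l:\kappa_l>x\}$. The agents in $R$ form an initial segment of the order, so their rewards add up to $f_\xi(R)$. Each of them has $\omega_l\psi_{z_l}>x/\theta$. Since rewards are nonnegative, $\E f_\xi(R)\le F_{\bar r}(x/\theta)$.

Draw the trajectories $(o_i)$ associated with $\bm y$ from their conditional law given $\xi$, independently of the rest of the episode. Let $R_{-i}=R\setminus\{\tau_i\}$. By (F2), monotonicity, and submodularity,
\[
y(S_x)\le\E f_\xi\big(R\cup\{o_i:i\in S_x\}\big)\le\E f_\xi(R)+\sum_{i\in S_x}\E f_\xi(o_i\mid R_{-i}).
\]
Fix $i\in S_x$ and $j=j(i,x)$. The triple $(\xi,o_i,R_{-i})$ is independent of $z_i$. If $z_i=j$, then $\kappa_i>x$. Every agent ahead of $i$ then has a key above $x$, so $P_i\subseteq R_{-i}$. Hence
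\[
\E f_\xi(o_i\mid R_{-i})=C\,\E\big[\one\{z_i=j\}f_\xi(o_i\mid R_{-i})\big]
\le C\,\E\big[\one\{z_i=j\}f_\xi(o_i\mid P_i)\big]=C\,q^{\bm y}_{ij}.
\]
The last equality holds because, given $\xi$, the trajectory $o_i$ is distributed as a trajectory of $\pi_i^{\bm y}$ and is independent of $(z_i,P_i)$. Summing over $i\in S_x$ proves the claim.
\end{proof}

The sequence $\psi$ was chosen so that the following identity is exact.

\begin{lemma}\label{lem:identity}
For every table $M$, we have $\rho_C\int_0^\infty B_M(x)\,dx=\sum_i\omega_i\sum_jM_{ij}$.
\end{lemma}

\begin{proof}
The entry $M_{ij}$ appears in $F_M(x)$ for $x<\omega_i\psi_j$. It appears in $\Gamma_M(x)$, with coefficient $C$, for $\omega_i\psi_{j+1}\le x<\omega_i\psi_j$. Its coefficient in the integral is thus $\omega_i[\psi_j+C(\psi_j-\psi_{j+1})]$. Put $b=(1+1/C)^{j-1-C}$. By \eqref{eq:psi}, $\rho_C\psi_j=1-b$ and $\rho_CC(\psi_j-\psi_{j+1})=b$. The coefficient is therefore $\omega_i/\rho_C$.
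\end{proof}

Suppose $\theta=1$ and every $\pi_{ij}$ is a best response. Then $q^{\bm y}\le\bar r$ entrywise, so $\max_{\bm y}y(S_x)\le B_{\bar r}(x)$ for each $x$ separately. Integrating gives \eqref{eq:idea} with factor $\rho_C$. The next lemma replaces best responses by learning.

\begin{lemma}\label{lem:epoch}
Let $\theta=1$, and suppose that the weights of each epoch are determined before it starts. With probability at least $1-\delta$, in every epoch, for all $k\in[D]$ and $x\ge0$,
\[
y^k(S_x)\le B_{\hat r}(x)+2C\sigma|S_x|.
\]
\end{lemma}

\begin{proof}
Fix an epoch. Conditionally on the history before episode $\nu$, all the policies $\pi_{ij}$ are fixed and Lemma~\ref{lem:threshold} applies. Its tables $\bar r^{\,\nu}_{ij}$ and $q^{\bm y,\nu}_{ij}$ are the conditional expectations of the $[0,1]$-valued variables $r_i^\nu\one\{z_i^\nu=j\}$ and $V_i^\nu(\pi_i^{\bm y})\one\{z_i^\nu=j\}$.

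Let $\Delta=\sqrt{2n\ln(1/\delta')}$. For each pair $(i,j)$, the Azuma--Hoeffding inequality shows that each of the following $D+1$ inequalities fails with probability at most $\delta'$:
\[
\sum_\nu\bar r^{\,\nu}_{ij}\le n\hat r_{ij}+\Delta,\qquad
\sum_\nu q^{\bm y^k,\nu}_{ij}\le\sum_{\nu:\,z_i^\nu=j}V_i^\nu(\pi_i^{\bm y^k})+\Delta\quad(k\in[D]).
\]
The regret bound of Assumption~\ref{as:regret} also fails with probability at most $\delta'$. By a union bound, all $NCT(D+2)$ inequalities hold with probability at least $1-\delta$.

On this event, the averages over $\nu$ of $\bar r^{\,\nu}_{ij}$ and $q^{\bm y^k,\nu}_{ij}$ are at most $\hat r_{ij}+\sigma$. Average Lemma~\ref{lem:threshold} over the epoch. Both $F_M(x)$ and $\Gamma_M(x)$ are linear in $M$, with nonnegative coefficients that sum to at most $C|S_x|$. The claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
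Work on the event of Lemma~\ref{lem:epoch} and fix an epoch.

\emph{The targets are large enough.} If $\omega_{m+1}\le x<\omega_m$, then $S_x=[m]$. Together with $y^k([m])\le m$, Lemma~\ref{lem:epoch} gives $y^k([m])\le\beta_m+2C\sigma m$ for every $m$. By \eqref{eq:lorenz} and \eqref{eq:abel},
\begin{equation}\label{eq:target}
\ell_k^*=\ell_k(\bm y^k)\le\ip{\bm\lambda^k}{\bm y^k}\le v_k+2C\sigma.
\end{equation}

\emph{The targets are met on average over $k$.} By the definition of $\beta_m$ and Lemma~\ref{lem:identity},
\[
\rho_C\sum_kp_kv_k=\rho_C\sum_m(\omega_m-\omega_{m+1})\beta_m
\le\rho_C\int_0^\infty B_{\hat r}(x)\,dx
=\sum_i\omega_i\sum_j\hat r_{ij}=\sum_kp_k\ip{\bm\lambda^k}{\bm u^t}.
\]
Thus $\ip{\bm p}{\bm g}\ge0$.

\emph{Each target is met on average over time.} We now mark the epoch by a superscript $t$. Since $0\le\beta_m\le m$, \eqref{eq:abel} gives $v_k^t\in[0,1]$. Also $\bm u^t\in[0,1]^D$, so $\bm g^t\in[-1,1]^D$. Lemma~\ref{lem:ftrl} on the full simplex gives, for every $k$,
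\[
\sum_tg_k^t\ge\sum_t\ip{\bm p^t}{\bm g^t}-2\sqrt{T\ln D}\ge-2\sqrt{T\ln D}.
\]
Lemma~\ref{lem:ftrl} on $\Lambda_k$, together with \eqref{eq:lorenz}, then gives
\[
T\ell_k(\bar{\bm u})\ge\sum_t\ip{\bm\lambda^{k,t}}{\bm u^t}-2\sqrt{T\ln D}
\ge\rho_C\sum_tv_k^t-4\sqrt{T\ln D}.
\]
Insert \eqref{eq:target} and divide by $T$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tab}]
Take $C=\lceil1/\varepsilon\rceil$ and $T=\lceil256\,\varepsilon^{-2}\ln D\rceil$, and choose $n$ so that $\sigma\le\varepsilon/(6C)$. By Appendix~\ref{app:as} and $N\le D$, it suffices to take $n=\varepsilon^{-4}\mathrm{poly}(|\mathcal S|,|\mathcal A|,H,\log\frac D{\varepsilon\delta})$. Since $\ell_k^*\le1$, the loss relative to $(1-1/e)\ell_k^*$ is at most $\varepsilon/e+\varepsilon/3+\varepsilon/4<\varepsilon$. The run has $nT$ episodes, and each agent publishes $CT$ totals.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fd}]
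In each epoch, number the agents in the poorest-first order. The play is that of Section~\ref{sec:keys} with $C=1$ and any strictly decreasing positive weights. For $\omega_{m+1}\le x<\omega_m$ we have $B_{\hat r}(x)=2u^t([m])$. Lemma~\ref{lem:epoch} therefore gives $y^k([m])\le2u^t([m])+2\sigma m$ for all $k$ and $m$.

For the analysis only, define $\bm\lambda^{k,t}$ from the scores as in Algorithm 1. By \eqref{eq:abel},
\[
\ell_k^*\le\ip{\bm\lambda^{k,t}}{\bm y^k}\le2\ip{\bm\lambda^{k,t}}{\bm u^t}+2\sigma.
\]
Sum over $t$ and apply Lemma~\ref{lem:ftrl} on $\Lambda_k$.
\end{proof}

\subsection{Independent Policies}

\begin{proof}[Proof of Theorem~\ref{thm:indep}]
\emph{A fixed point.} Fix $C$, $\theta>1$, and $\eta>0$. Consider triples $(\bm X,\bm p,(\pi_{ij}))$, where $\bm X\in[0,1]^D$ is constant on each $I_i$, $\bm p$ is a probability vector on $[D]$, and $\pi_{ij}\in\Pi_i$. These triples form a compact convex set.

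Define $\bm\lambda^k$ from $\bm X$, and $\omega_i^k$ and $\omega_i$ from $\bm\lambda^k$ and $\bm p$, as in Algorithm 1, but keep the agents' original numbering. These quantities are positive. They are continuous in the triple, since $\bm\lambda^k$ is the unique minimizer of $\eta\ip{\bm\lambda}{\bm X}+\sum_d\lambda_d\ln\lambda_d$ on $\Lambda_k$.

Let agent $i$ draw a uniform color $z_i$ and a uniform $\zeta_i\in[1,\theta]$, announce $\zeta_i\omega_i\psi_{z_i}$, and run $\pi_{iz_i}$. This is an independent policy. Let $\bm u$ be its expected utility vector under equal division. Ties have probability zero, so the joint law of the colors and the order is continuous in the weights. Hence $\bm u$ and $q_{ij}(\pi)$ are continuous, and $q_{ij}$ is affine in $\pi$.

Put $g_k=\ip{\bm\lambda^k}{\bm u}-\rho_C\ell_k^*/\theta$. Map the triple to the set of all $(\bm u,\bm p',(\pi'_{ij}))$ such that $\bm p'$ minimizes $\ip{\bm p'}{\bm g}$ and each $\pi'_{ij}$ maximizes $q_{ij}$. This correspondence has a closed graph and nonempty convex values. By Kakutani's theorem it has a fixed point.

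\emph{The guarantee at the fixed point.} Number the agents by nondecreasing score and let $\beta_m=\max_{\bm y\in\mathcal Y}y([m])$. Since $q^{\bm y}\le\bar r$ for every feasible $\bm y$, equation \eqref{eq:abel} and Lemmas~\ref{lem:threshold} and~\ref{lem:identity} give
\begin{align*}
\sum_kp_k\ell_k^*&\le\sum_m(\omega_m-\omega_{m+1})\beta_m
\le\int_0^\infty\big[F_{\bar r}(x/\theta)+\Gamma_{\bar r}(x)\big]\,dx\\
&\le\theta\int_0^\infty B_{\bar r}(x)\,dx=\frac\theta{\rho_C}\sum_kp_k\ip{\bm\lambda^k}{\bm u}.
\end{align*}
So $\ip{\bm p}{\bm g}\ge0$. Since $\bm p$ is a minimizer, $g_k\ge0$ for every $k$. Moreover $\bm X=\bm u$, and entropy lies in $[0,\ln D]$, so $\ip{\bm\lambda^k}{\bm u}\le\ell_k(\bm u)+(\ln D)/\eta$. Therefore
\begin{equation}\label{eq:fixed}
\ell_k(\bm u)\ge\frac{\rho_C}\theta\,\ell_k^*-\frac{\ln D}\eta\qquad\text{for all }k.
\end{equation}

\emph{Passing to the limit.} Let $\Phi$ be the average of the $N$ distribution functions of the keys. It is continuous. Replace each key $\kappa_i$ by $\Phi(\kappa_i)$. The average law of the new keys is uniform on $[0,1]$, so each has density at most $N$. The order is almost surely unchanged.

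Each agent is now described by the law of a pair (key, deterministic policy) whose key has density at most $N$ on $[0,1]$. These laws form a weakly compact set. On the product of these sets $\bm u$ is weakly continuous, because its integrand is bounded and is continuous outside the null set of ties. Let $C,\eta\to\infty$ and $\theta\to1$, and take a convergent subsequence. By \eqref{eq:fixed}, its limit is an independent policy with $\ell_k(\bm u)\ge(1-1/e)\ell_k^*$ for all $k$.
\end{proof}

\section{Limits of the Guarantees}\label{app:lower}

\subsection{Optimality of the Factor}

The two constructions adapt familiar lower bounds for the total reward: a balls-into-bins gap and a hidden solution in the style of \citet{mirrokni}. In both, the optimum gives all users the same utility, which makes the bound apply to every fair SWF.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(i) There are $N$ resources of value one. Let $b=\lceil1/\varepsilon\rceil$ and $N>b$. The private initial state of an agent is a list of $b$ independent uniform resources, and its action selects one entry. The function $f$ counts the distinct selected resources.

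A centralized controller can process the agents in uniformly random order and give each a free resource from its list whenever there is one. The agent in position $m$ fails with probability at most $((m-1)/N)^b$. Each agent thus has expected reward at least $1-1/(b+1)\ge1-\varepsilon$.

For a decentralized policy, condition on the shared randomness. The agents then choose independently. Agent $i$ selects resource $l$ with some probability $p_{il}\le b/N$, and $\sum_lp_{il}=1$. Using $\ln(1-p)\ge-p/(1-p)$ and Jensen's inequality, the expected fraction of unselected resources is
\[
\frac1N\sum_l\prod_i(1-p_{il})\ge\frac1N\sum_l\exp\Big(-\frac{\sum_ip_{il}}{1-b/N}\Big)\ge\exp\Big(-\frac1{1-b/N}\Big).
\]
This is at least $1/e-\varepsilon$ for large $N$.

(ii) Give each agent $\lceil2/\varepsilon\rceil$ actions. One of them, chosen independently and uniformly, is \emph{good}. If a set $R$ of (agent, action) pairs contains $Nx$ good pairs and $Nx'$ other pairs, let
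\[
f(R)=N\big(1-e^{-x'}\chi(x)\big),\qquad
\chi(x)=\begin{cases}e^{-x},&0\le x\le\varepsilon,\\ e^{-\varepsilon}(1+\varepsilon-x),&\varepsilon\le x\le1.\end{cases}
\]
The function $\chi$ is positive, decreasing, convex, and $1$-Lipschitz. The marginal value of a new good pair is $Ne^{-x'}(\chi(x)-\chi(x+1/N))$, and that of any other new pair is $Ne^{-x'}(1-e^{-1/N})\chi(x)$. Both lie in $[0,1]$ and are nonincreasing in $x$ and $x'$. So $f$ satisfies Assumption~\ref{as:model}(ii). Playing all good actions, with a uniformly random order, gives each agent expected reward $1-\varepsilon e^{-\varepsilon}\ge1-\varepsilon$.

If a joint action contains at most $\varepsilon N$ good pairs, then on all of its subsets $f$ agrees with $f_0(R)=N(1-e^{-|R|/N})$. Run the learner on $f_0$. Its $E$ joint actions are then independent of the good actions. By Hoeffding's inequality, each contains more than $\varepsilon N$ good pairs with probability at most $e^{-\varepsilon^2N/2}$. If none does, the run on $f$ with the same internal randomness is identical, and every episode has total value $N(1-1/e)$. Averaging over the good actions gives one fixed instance with the stated property.
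\end{proof}

\subsection{Two Examples}\label{app:examples}

\paragraph{Poorest-first can lose a factor of two}
Take $m+1$ agents with one user each, where $m\ge2$, and let $b=1/(m+2)$. Agent $i\le m$ chooses between shared resource $i$, of value $b$, and a private resource of value $(1-1/m)b$. The last agent has one action, which reaches all $m$ shared resources and a private resource of value $2b$.

The last agent always earns more than the others, so it is last in the order from the second epoch on. The others then strictly prefer the shared resources. If their regret is sublinear, the average total reward tends to $1$ as $n,T\to\infty$. The optimal total is $1+(m-1)b$, which tends to $2$ as $m\to\infty$.

In this example, every max-min optimal solution also has total at most $1$. So no solution is exactly optimal for all fair SWFs, and even an exact leximin optimum can fall short of the factor $1-1/e$.

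\paragraph{Unrestricted vector rewards admit no constant factor}
Take one agent and $D$ actions. Action $d$ gives reward $D^{-d}$ to user $d$ only, and rewards cannot be transferred. Any policy plays some action $m$ with probability at most $1/D$. Let $k=D-m+1$. The $k$ users $m,\dots,D$ receive at most $2D^{-m-1}$ in total, so $k\ell_k(\bm u)\le2D^{-m-1}$.

The policy that serves only users $1,\dots,m$ and equalizes their utilities gives each of them $1/\sum_{d\le m}D^d\ge D^{-m}/2$. Exactly $k-1$ users get nothing, so $k\ell_k^*\ge D^{-m}/2$. Hence no policy is $(\rho,0)$-universally fair with $\rho>4/D$.

\end{document}
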